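# Finite length of subcritically accelerated inertial iterations in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for inertial algorithms often assume that $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$. If the factors $\theta_n$ stay away from zero, this means that the iterates have finite length. We prove finite length in $\mathbb R^d$ for two accelerated methods, without any growth or definability assumption. The first is the inertial forward-backward method for a solvable convex composite problem with subcritical parameters, including FISTA with $\theta_n=(n-1)/(n+a)$, $a>2$. The second is the fast Krasnosel'skii–Mann iteration for any nonexpansive mapping with a fixed point. Its residuals are summable as well. The bounds depend only on the dimension, the parameters and the initial distance to a solution. In contrast, FISTA with Nesterov's original parameters can have infinite length on the real line. Applications to split problems are given.

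## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $D:H_1\to H_2$ is bounded and linear. The Split Feasibility Problem (SFP) of Censor and Elfving [14] asks for
$$x^*\in C\quad\text{with}\quad Dx^*\in Q.\tag{1.1}$$
Given $A,B:C\to H_1$ and $\lambda,\mu>0$, the general system of variational inequalities of Ceng, Wang and Yao [13] asks for $(x^*,y^*)\in C\times C$ with
$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,\qquad\forall x\in C.\tag{1.2}$$
In the split general system of Siriyan and Kangtunyakarn [24], the pair $(Dx^*,Dy^*)$ must also solve a system of the same form on $Q$, with data $\bar A,\bar B,\bar\lambda,\bar\mu$.

Abass, Aremu, Jolaoso and Mewomo [1] combined this problem with a minimization problem and a family of fixed point problems. Their algorithm has the form
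$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nV_n\big(x_n+\theta_n(x_n-x_{n-1})\big),\tag{1.3}$$
where $V_n$ is built from the data. They assert strong convergence to the solution nearest to $u$, under hypotheses that include
$$\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty.\tag{1.4}$$
This hypothesis concerns the unknown sequence. In the experiments of [1] it is secured by summable $\theta_n$, so that the inertia soon disappears. If $\theta_n\le 1$ and $\liminf\theta_n>0$, then (1.4) says exactly that $\{x_n\}$ has *finite length*, that is, $\sum_n\|x_{n+1}-x_n\|<\infty$. The classical argument of Alvarez and Attouch [2] controls only the sum of the squared steps.

The standard accelerated methods have $\theta_n\to1$, and we ask whether (1.4) holds for them. Let $H$ be a real Hilbert space and let $\Psi=f+h$, where $f:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous and $h:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Write
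$$J_s^fw=\operatorname*{argmin}_y\Big\{f(y)+\frac1{2s}\|y-w\|^2\Big\},\qquad J^f=J_1^f.$$
For $0<s\le1/L$ and $w_0=x_0$, the inertial forward-backward method is
$$x_{n+1}=J_s^f(w_n-s\nabla h(w_n))\quad(n\ge0),\qquad w_n=x_n+\theta_n(x_n-x_{n-1}),\quad\theta_n=\frac{t_n-1}{t_{n+1}}\quad(n\ge1).\tag{1.5}$$
We call the parameters *subcritical* if, for some $\kappa\in[0,1)$,
$$1\le t_n\le t_{n+1},\qquad t_{n+1}^2-t_n^2\le\kappa\,t_{n+1},\qquad\forall n\ge1.\tag{1.6}$$
The last inequality is a condition of Attouch and Cabot [3]. The original choice of Nesterov [21] and of FISTA [6] is $t_1=1$ and $t_{n+1}^2-t_n^2=t_{n+1}$, which is the critical case $\kappa=1$. Convergence of its iterates was proved in [10, 19]. For a subcritical choice, Chambolle and Dossal obtained the following result.

**Theorem 1.1** ([15]). *Suppose that $\Psi$ has a minimizer and that $t_n=(n+a-1)/a$ with $a>2$. Then the sequence (1.5) converges weakly to a minimizer, and*
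$$\sum_nn\|x_n-x_{n-1}\|^2<\infty,\qquad\sum_nn\big(\Psi(x_n)-\min\Psi\big)<\infty.$$

System (1.2) need not come from a minimization problem. It leads to a nonexpansive mapping $T$, whose fixed point set we denote by $F(T)$. The corresponding accelerated method is the fast Krasnosel'skii–Mann iteration
$$x_{n+1}=x_n+\frac{\beta}{n+\alpha}(Tx_n-x_n)+\frac n{n+\alpha}(Tx_n-Tx_{n-1}),\qquad n\ge1.\tag{1.7}$$
Boţ and Nguyen introduced it with $\beta=\alpha/2$. Boţ, Chenchene and Fadili [9] allowed other values of $\beta$ and observed that $\beta=1$ gives an anchored iteration.

**Theorem 1.2** ([11]). *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and let $\alpha>2$ and $\beta=\alpha/2$. Then the sequence (1.7) converges weakly to a fixed point, and*
$$\sum_nn\|x_{n+1}-x_n\|^2<\infty,\qquad\sum_nn\|x_n-Tx_n\|^2<\infty.$$

These estimates allow steps of size $1/(n\log n)$, so they do not give (1.4).

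Finite length is known for accelerated dynamics under growth conditions [4]. Without inertia, Böhm and Daniilidis [7] proved it for the proximal gradient method in $\mathbb R^d$; see also [18]. They showed that the iterates are self-contracted and applied the length bound of [16, 20]. They also suggested that the relaxed notion of [17] might be relevant to accelerated methods, whose iterates need not be self-contracted. In the negative direction, Ryu [22] constructed a trajectory of infinite length for the critical Nesterov differential equation in the plane.

In this paper we establish the following results.

- In $\mathbb R^d$, the sequence (1.5) has finite length whenever (1.6) holds and a minimizer exists (Theorem 3.2). With the parameters of Theorem 1.1, even $\sum_n\sqrt{\Psi(x_n)-\min\Psi}$ is finite (Corollary 3.6).
- In $\mathbb R^d$, the sequence (1.7) with $1<\beta<\alpha-1$ has finite length and summable residuals for every nonexpansive $T$ with a fixed point (Theorem 3.3). Finite length fails in this generality for both the Mann and the Halpern iteration.
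- With the critical parameters, (1.5) can have infinite length in $\mathbb R$, even for a smooth objective (Theorem 3.4).
- A method whose iterates depend continuously on the resolvent cannot always combine finite length with convergence to the nearest minimizer in $\mathbb R^2$. In infinite dimensions it cannot always combine finite length with convergence to any minimizer (Theorem 3.5).

Both positive results follow from one criterion, Theorem 3.1. To verify it, we center the usual energy functions at later iterates instead of at a solution.

## 2. PRELIMINARIES

We write $M(\cdots)$ for a finite constant that depends only on the listed quantities. Standard facts about nonexpansive mappings and resolvents can be found in [5].

**Lemma 2.1** ([6, 15]). *Let $0<s\le1/L$ and $x^+=J_s^f(w-s\nabla h(w))$. Then, for all $z\in H$,*
$$2s\Psi(x^+)+\|x^+-z\|^2\le2s\Psi(z)+\|w-z\|^2.$$

**Lemma 2.2.** *Let $f,\tilde f:H\to\mathbb R$ be convex and continuous. Then $\sup_w\|J^fw-J^{\tilde f}w\|$ is at most $\rho$ if $f-\tilde f$ is $\rho$-Lipschitz, and at most $\sqrt{2\rho}$ if $|f-\tilde f|\le\rho$.*

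*Proof.* Put $y=J^fw$ and $\tilde y=J^{\tilde f}w$. Adding the subgradient inequalities for $w-y\in\partial f(y)$ and $w-\tilde y\in\partial\tilde f(\tilde y)$ gives
$$\|y-\tilde y\|^2\le(f-\tilde f)(\tilde y)-(f-\tilde f)(y).$$
Both bounds follow. ∎

The next lemma is a version for finite sequences of a theorem of Daniilidis, Deville and Durand-Cartagena [17]. Its proof uses the width argument of [17, 20]. Put $\lambda_d=1/(2d+2)$.

**Lemma 2.3.** *There is a constant $c_d$ with the following property. If $y_0,\dots,y_N\in\mathbb R^d$ satisfy*
$$\|y_j-y_l\|\le\|y_i-y_l\|+\lambda_d\|y_i-y_j\|,\qquad i<j<l,\tag{2.1}$$
*then $\sum_{k<N}\|y_{k+1}-y_k\|\le c_d\operatorname{diam}\{y_k\}$.*

*Proof.* Let $\delta=\sqrt{\lambda_d}/2$, and let $Z$ be a finite $\delta$-net of the unit sphere. Fix $i<N$ with $\ell:=\|y_{i+1}-y_i\|>0$. For $l>i+1$, (2.1) gives
$$\ell\le\|y_i-y_l\|+\|y_{i+1}-y_l\|\le2\|y_i-y_l\|+\lambda_d\ell.$$
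Since $\lambda_d\le1/4$, we have $\|y_l-y_i\|\ge\ell/3$ for all $l>i$.

Put $v_j=(y_j-y_i)/\|y_j-y_i\|$ for $j>i$. Squaring (2.1) shows that $\langle v_j,v_l\rangle\ge-\lambda_d$. Let $v$ be the point of least norm in the convex hull of these vectors. By Carathéodory's theorem it is a convex combination of at most $d+1$ of them, so
$$\|v\|^2\ge\frac1{d+1}-\lambda_d=\lambda_d.$$
Also $\langle v,v_j\rangle\ge\|v\|^2$ for all $j>i$. Choose $\zeta\in Z$ within distance $\delta$ of $v/\|v\|$. Then $\langle\zeta,v_j\rangle\ge\delta$, and hence
$$\langle\zeta,y_j-y_i\rangle\ge\delta\ell/3,\qquad\forall j>i.\tag{2.2}$$

For each $\zeta\in Z$, the quantity $\min_{j\ge i}\langle\zeta,y_j\rangle$ is nondecreasing in $i$, and its total increase is at most $\operatorname{diam}\{y_k\}$. By (2.2), one of these quantities increases by at least $\delta\|y_{i+1}-y_i\|/3$ from $i$ to $i+1$. Thus $c_d=3|Z|/\delta$ works. ∎

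We need to allow additive errors in this estimate.

**Lemma 2.4.** *Let $y_0,\dots,y_N\in\mathbb R^d$ and $e_0,\dots,e_N\ge0$ satisfy*
$$\|y_j-y_l\|\le\|y_i-y_l\|+e_i+e_j,\qquad i<j<l.\tag{2.3}$$
*Then, with $c_d'=8(1+1/\lambda_d)$,*
$$\sum_{k<N}\|y_{k+1}-y_k\|\le c_d\operatorname{diam}\{y_k\}+c_d'\sum_{k\le N}e_k.$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. If $e_i+e_j\le\lambda_d\|y_i-y_j\|$ for all $i<j$, then Lemma 2.3 applies.

Otherwise, choose $i<j$ with $\lambda_d\|y_i-y_j\|<e_i+e_j$, and let $e_k$ be the largest of $e_i,\dots,e_j$. For $i\le m\le j$ we have
$$\|y_m-y_j\|\le\|y_i-y_j\|+2e_k\le2(1+1/\lambda_d)e_k.$$
Here the first inequality follows from (2.3) if $i<m<j$, and is trivial otherwise. One of the indices $k\pm1$ lies in $[i,j]$, so $y_k$ is within $4(1+1/\lambda_d)e_k$ of a neighbor. By the triangle inequality, deleting $y_k$ reduces the length of the sequence by at most twice this amount, which is $c_d'e_k$. The remaining points satisfy (2.3), and the induction hypothesis finishes the proof. ∎

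## 3. MAIN RESULTS

We begin with the criterion, which turns a quadratic estimate into a linear one.

**Theorem 3.1.** *Let $\{x_n\}_{n\ge1}\subset\mathbb R^d$ be bounded, let $r_n\ge0$, and let $0<\tau_n<\tau_{n+1}\le2\tau_n$ with $\tau_n\to\infty$. Put $\omega_n=\tau_{n+1}-\tau_n$, and assume that $\Sigma:=(\sum_n\omega_n\tau_nr_n^2)^{1/2}<\infty$. Suppose that, for some $K\ge1$,*

*(i) $\|x_j-x_l\|\le\|x_i-x_l\|+K(\tau_ir_i+\tau_jr_j+\tau_jr_l)$ for all $i<j<l$;*

*(ii) $\displaystyle\sum_{n=i}^{j-1}\omega_n\tau_nr_n^2\le K^2\big(\|x_i-x_j\|+\tau_ir_i+\tau_jr_j\big)^2$ for all $i<j$.*

*Then*
$$\sum_{n=1}^\infty\omega_nr_n\le M(d,K)\big(\Sigma+\operatorname{diam}\{x_n\}\big).$$

*Proof.* **Step 1: blocks.** Let $N_0=1$, and let $N_{k+1}$ be the least $n$ with $\tau_n\ge2\tau_{N_k}$. Put $\sigma_k=\tau_{N_k}$ and $I_k=\{N_k,\dots,N_{k+1}-1\}$. Then
$$2\sigma_k\le\sigma_{k+1}\le4\sigma_k,\qquad\sigma_k\le\tau_n<2\sigma_k\quad(n\in I_k),\qquad\sigma_k\le\sum_{n\in I_k}\omega_n\le3\sigma_k.$$
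Let $b_k=(\sum_{n\in I_k}\omega_n\tau_nr_n^2)^{1/2}\le\Sigma$. By the Cauchy–Schwarz inequality,
$$\sum_{n\in I_k}\omega_nr_n\le\sqrt3\,b_k.\tag{3.1}$$
Choose $n_k\in I_k$ at which $r_n$ is smallest, and put $y_k=x_{n_k}$. Then $r_{n_k}\le b_k/\sigma_k$, and so
$$\tau_{n_j}r_{n_l}\le2\cdot2^{j-l}b_l,\qquad j\le l.\tag{3.2}$$

Let $m$ be the least integer with $\sqrt{m-1}\ge8K(Kc_d'+1)$. Fix $N\ge2m$, and put $S=\sum_{k=0}^Nb_k$ and $\Delta=\operatorname{diam}\{x_n\}$. We estimate
$$P=\sum_{k=0}^{N-m}\|y_{k+m}-y_k\|$$
from both sides.

**Step 2: upper bound.** Put $e_k=2K\sum_{l=k}^N2^{k-l}b_l$, so that $\sum_ke_k\le4KS$. By (i) and (3.2), the points $y_0,\dots,y_N$ satisfy (2.3). Apply Lemma 2.4 to each of the $m$ subsequences whose indices form a residue class modulo $m$. Each $e_k$ occurs in exactly one of them, so
$$P\le mc_d\Delta+4Kc_d'S.\tag{3.3}$$
The coefficient of $S$ does not depend on $m$.

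**Step 3: lower bound.** Apply (ii) to the indices $n_k<n_{k+m}$. With (3.2) and the Cauchy–Schwarz inequality, this gives
$$\sum_{p=k+1}^{k+m-1}b_p\le\sqrt{m-1}\,K\big(\|y_{k+m}-y_k\|+2b_k+2b_{k+m}\big).$$
Sum over $0\le k\le N-m$. Every $b_p$ with $m-1\le p\le N-m+1$ occurs $m-1$ times on the left. There are fewer than $2m$ other indices, so
$$\sqrt{m-1}\,(S-2m\Sigma)\le K(P+4S).\tag{3.4}$$

By (3.3), (3.4) and the choice of $m$,
$$S-2m\Sigma\le\frac{Kmc_d\Delta+4K(Kc_d'+1)S}{\sqrt{m-1}}\le\frac{mc_d\Delta+S}2.$$
Hence $S\le4m\Sigma+mc_d\Delta$. Let $N\to\infty$ and use (3.1). ∎

**Theorem 3.2.** *Let $H=\mathbb R^d$, and let $\Psi=f+h$ be as in Section 1, with $\operatorname{argmin}\Psi\ne\emptyset$. Let $\{x_n\}$ be generated by (1.5), where $0<s\le1/L$ and (1.6) holds. Put $\tau_n^2=t_1^2+\sum_{k=2}^nt_k$. Then*
$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|+\sum_{n=1}^\infty\frac{t_n}{\tau_n}\sqrt{s\big(\Psi(x_n)-\min\Psi\big)}\le M(d,\kappa)\,t_1\operatorname{dist}(x_0,\operatorname{argmin}\Psi).$$
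*In particular, (1.4) holds.*

*Proof.* From (1.6) we get $t_n\le\tau_n$ and $t_{n+1}\le t_n+1\le2t_n$. Hence $\tau_{n+1}^2=\tau_n^2+t_{n+1}\le3\tau_n^2$, and $\{\tau_n\}$ is admissible in Theorem 3.1. Since $\omega_n=t_{n+1}/(\tau_n+\tau_{n+1})$,
$$t_n/3\le\omega_n\tau_n\le t_n.\tag{3.5}$$
For $n\ge1$, put
$$\psi_n=2s\big(\Psi(x_n)-\min\Psi\big),\qquad\delta_n=\|x_n-x_{n-1}\|^2,\qquad W_n=\psi_n+\delta_n,$$
$$r_n=\Big(\psi_n+\frac{\tau_n^2}{t_n^2}\delta_n\Big)^{1/2},\qquad u_n=x_n+(t_n-1)(x_n-x_{n-1}).$$
Then $W_n\le r_n^2$ and $\|u_n-x_n\|\le\tau_nr_n$.

**Step 1: the energy with an arbitrary center.** Let $z\in\operatorname{dom}\Psi$, and put
$$\zeta=2s\big(\Psi(z)-\min\Psi\big),\qquad E_n=t_n^2\psi_n+\|u_n-z\|^2.$$
Note that
$$u_n=t_{n+1}w_n-(t_{n+1}-1)x_n,\qquad u_{n+1}=t_{n+1}x_{n+1}-(t_{n+1}-1)x_n.\tag{3.6}$$
Apply Lemma 2.1 to $w_n$ and the point $(1-1/t_{n+1})x_n+z/t_{n+1}$. By convexity and (3.6),
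$$t_{n+1}^2\psi_{n+1}+\|u_{n+1}-z\|^2\le(t_{n+1}^2-t_{n+1})\psi_n+t_{n+1}\zeta+\|u_n-z\|^2.$$
By (1.6), it follows that $E_{n+1}+(1-\kappa)t_{n+1}\psi_n\le E_n+t_{n+1}\zeta$.

Fix $i\le j$ and put $\Lambda=\|x_i-z\|+2\tau_ir_i+\tau_j\sqrt\zeta$. In Steps 1 and 2, sums run over $i\le n<j$. Since $\sqrt{E_i}\le\|x_i-z\|+2\tau_ir_i$, summation gives
$$E_j+(1-\kappa)\sum t_{n+1}\psi_n\le E_i+\tau_j^2\zeta\le\Lambda^2.\tag{3.7}$$
In particular,
$$\|x_j-z\|\le\Lambda+\tau_jr_j.\tag{3.8}$$

**Step 2: the steps.** Lemma 2.1, applied to $w_n$ and the point $x_n$, gives
$$W_{n+1}\le\psi_n+\theta_n^2\delta_n.\tag{3.9}$$
Multiply by $t_{n+1}^2$, and use (1.6) and $(t_n-1)^2\le t_n^2-t_n$. This yields
$$t_{n+1}^2W_{n+1}\le t_n^2W_n+\kappa t_{n+1}\psi_n-t_n\delta_n.$$
Since $t_i^2W_i\le\tau_i^2W_i\le\Lambda^2$, (3.7) implies
$$\sum t_n\delta_n\le\frac{\Lambda^2}{1-\kappa}.\tag{3.10}$$

We also have $\theta_n^2\le\theta_n\le1-1/t_n$ and $t_{n+1}\theta_n\le t_n$. So (3.9) gives both $\delta_n/t_n\le W_n-W_{n+1}$ and $t_{n+1}W_{n+1}\le t_{n+1}\psi_n+t_n\delta_n$. Therefore
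$$\frac{\tau_n^2}{t_n}\delta_n\le\tau_n^2W_n-\tau_{n+1}^2W_{n+1}+t_{n+1}\psi_n+t_n\delta_n.$$
Summing, and using (3.5), (3.7) and (3.10), we obtain
$$\sum\omega_n\tau_nr_n^2\le\sum\Big(t_n\psi_n+\frac{\tau_n^2}{t_n}\delta_n\Big)\le\frac{4\Lambda^2}{1-\kappa}.\tag{3.11}$$

**Step 3: three choices of the center.** If $z=x_l$, then $\sqrt\zeta\le r_l$, and (3.8) gives condition (i) of Theorem 3.1. If $z=x_j$, then (3.11) gives condition (ii). Both hold with $K=4/\sqrt{1-\kappa}$.

Finally, let $z$ be the minimizer nearest to $x_0$, put $R=\|x_0-z\|$, and take $i=1$. Lemma 2.1 gives $\psi_1+\|x_1-z\|^2\le R^2$. Hence $r_1^2\le5R^2$ and $\Lambda\le6t_1R$. By (3.11), $\Sigma\le12t_1R/\sqrt{1-\kappa}$. By (3.7), $\|u_n-z\|\le6t_1R$ for all $n$. Since $x_n$ is a convex combination of $x_{n-1}$ and $u_n$, the same bound holds for $\|x_n-z\|$.

Theorem 3.1 now gives $\sum_{n\ge1}\omega_nr_n\le M(d,\kappa)t_1R$. By (3.5), $3\omega_nr_n$ is at least $\sqrt{\delta_n}$ and at least $(t_n/\tau_n)\sqrt{\psi_n}$. This proves the theorem. ∎

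The next theorem requires no gradient structure.

**Theorem 3.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive, let $p\in F(T)$, and let $1<\beta<\alpha-1$. Let $\{x_n\}$ be generated by (1.7) from arbitrary $x_0,x_1$, and put $R=\max\{\|x_0-p\|,\|x_1-p\|\}$. Then*
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|+\sum_{n=1}^\infty\|x_n-Tx_n\|\le M(d,\alpha,\beta)\,R,$$
*and $\{x_n\}$ converges to a fixed point of $T$. This includes the case $\alpha>2$, $\beta=\alpha/2$.*

*Proof.* We use a variant of the energies in [9, 11]. Put $a=\alpha-1$, $\gamma=(\beta-1)/a$ and $c=\gamma/(a\beta)$. The numbers $\gamma$, $c$, $c\beta$ and $c\beta^2$ all lie in $(0,1)$. For $n\ge1$, define
$$g_n=x_n-Tx_n,\qquad v_n=Tx_n-Tx_{n-1},\qquad q_n=g_n+v_n=x_n-Tx_{n-1},$$
$$r_n=\|q_n\|+\|v_n\|,\qquad u_n=x_n+\frac naq_n.$$
The iteration reads $(n+\alpha)(x_{n+1}-x_n)=nv_n-\beta g_n$. Hence
$$\|g_n\|\le r_n,\qquad\|x_{n+1}-x_n\|\le r_n,\qquad(n+1+a)\|v_{n+1}\|\le\|nv_n-\beta g_n\|,\tag{3.12}$$
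where the last inequality uses nonexpansiveness. Using $q_{n+1}=x_{n+1}-x_n+g_n$, we also find
$$u_{n+1}=u_n-\gamma g_n,\qquad(n+a)x_n=au_n+nTx_{n-1}.\tag{3.13}$$

Let $z\in\mathbb R^d$ be arbitrary, and put $e=z-Tz$, $\varepsilon=\|e\|$ and
$$E_n=\|u_n-z\|^2+c(n+a)^2\|v_n\|^2.$$
Since $I-T$ is monotone, $\langle g_n-e,x_n-z\rangle\ge0$. Thus
$$\langle g_n,u_n-z\rangle\ge\frac na\langle g_n-e,q_n\rangle-\varepsilon\sqrt{E_n}.$$
By (3.13) and $\gamma/a=c\beta$, this gives
$$\|u_{n+1}-z\|^2-\|u_n-z\|^2\le-2c\beta n\langle g_n,q_n\rangle+c\beta n\big(\|q_n\|^2+\varepsilon^2\big)+2\varepsilon\sqrt{E_n}+\|g_n\|^2.$$
By (3.12), the second term of $E_n$ increases by at most
$$-2can\|v_n\|^2-2c\beta n\langle g_n,v_n\rangle+\|g_n\|^2.$$
Add these estimates and use $\langle g_n,q_n+v_n\rangle=\|q_n\|^2-\|v_n\|^2$. We obtain
$$E_{n+1}-E_n\le-cn\big(\beta\|q_n\|^2+2(a-\beta)\|v_n\|^2\big)+2r_n^2+2\varepsilon\sqrt{E_n}+n\varepsilon^2.$$

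Let $\nu=\frac c4\min\{1,a-\beta\}>0$ and $n_0=\lceil\max\{a,2/\nu\}\rceil$. The first term on the right is at most $-2\nu nr_n^2$. Hence
$$E_{n+1}+\nu nr_n^2\le E_n+2\varepsilon\sqrt{E_n}+n\varepsilon^2,\qquad n\ge n_0.$$
Fix $i\ge n_0$, and put $\Lambda_j=\|x_i-z\|+2ir_i+2j\varepsilon$. Then $E_i\le\Lambda_i^2$, and
$$\Lambda_j^2+2\varepsilon\Lambda_j+j\varepsilon^2\le\Lambda_j^2+4\varepsilon\Lambda_j\le\Lambda_{j+1}^2.$$
Induction on $j\ge i$ gives the first of the following inequalities, and the second follows from it:
$$E_j+\nu\sum_{n=i}^{j-1}nr_n^2\le\Lambda_j^2,\qquad\|x_j-z\|\le\Lambda_j+jr_j.\tag{3.14}$$

If $z=x_l$, then $\varepsilon\le r_l$. Taking $z=x_l$ and $z=x_j$ in (3.14), we see that $\{x_n\}_{n\ge n_0}$ satisfies (i) and (ii) of Theorem 3.1, with $\tau_n=n$ and $K=2/\sqrt\nu$.

Now take $z=p$. From (1.7), $\|x_{n+1}-p\|\le\|x_n-p\|+\|x_n-x_{n-1}\|$. Hence $\|x_n-p\|\le3^nR$ and $r_n\le4\cdot3^nR$, which controls the indices $n\le n_0$. With $i=n_0$, (3.14) bounds $\Sigma$ and $\sup_{n\ge n_0}\|u_n-p\|$ by $M(\alpha,\beta)R$. The second identity in (3.13) then gives a bound of the same form for $\sup_n\|x_n-p\|$.

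Theorem 3.1 yields $\sum_nr_n\le M(d,\alpha,\beta)R$, and (3.12) gives the asserted estimate. The sequence is therefore Cauchy, and its limit is a fixed point because $g_n\to0$. ∎

We next show that $\kappa=1$ cannot be allowed in Theorem 3.2. The phenomenon is the one found by Ryu [22] for the planar flow. Here it occurs for the algorithm itself, in one variable.

**Theorem 3.4.** *Let $H=\mathbb R$, $x_0\in\mathbb R$, $s=1$, $t_1=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. There is a convex Lipschitz function $f$ with a minimizer for which (1.5), with $h=0$, has infinite length. The same sequence is generated by (1.5) with zero nonsmooth part and a convex function $h$ that has a $1$-Lipschitz derivative and a minimizer.*

*Proof.* The second assertion follows from the first by taking for $h$ the Moreau envelope of $f$, since then $J^f=I-h'$. Let $\ell(f)$ denote the length of the sequence generated from $f$.

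**Step 1: two general relations.** Put $t_0=0$ and $u_0=x_0$, and define $u_n$ for $n\ge1$ as in the proof of Theorem 3.2. Then $t_{n+1}^2=t_n^2+t_{n+1}$, so $\frac12\le t_{n+1}-t_n\le1$ and $t_n\sim n/2$. Let
$$d_n=x_n-x_{n-1},\qquad\xi_n=w_{n-1}-x_n\in\partial f(x_n),\qquad B_n(y)=f(y)-f(x_n)-\xi_n(y-x_n)\ge0.$$
By (3.6),
$$u_{n+1}=u_n-t_{n+1}\xi_{n+1},\qquad t_{n+1}^2x_{n+1}=t_n^2x_n+t_{n+1}u_{n+1}.$$
In particular, $x_n=t_n^{-2}\sum_{k=1}^nt_ku_k$ is a convex combination of $u_1,\dots,u_n$. Put
$$\mathcal E_n(z)=2t_n^2\big(f(x_n)-f(z)\big)+(u_n-z)^2.$$
Expanding the square gives
$$\mathcal E_n(z)-\mathcal E_{n+1}(z)=t_{n+1}^2\xi_{n+1}^2+2t_n^2B_{n+1}(x_n)+2t_{n+1}B_{n+1}(z)\ge0.\tag{3.15}$$

Let $z$ be a minimizer and $R=|x_0-z|$. Then $|u_n-z|\le R$, $|x_n-z|\le R$ and $t_n|d_n|=|u_n-x_{n-1}|\le2R$. Moreover,
$$t_n\big(f(x_n)-f(z)\big)\le(u_{n-1}-u_n)(x_n-z)=(u_{n-1}-z)(x_{n-1}-z)-(u_n-z)(x_n-z)+(u_{n-1}-z)d_n.$$
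Summing, we obtain
$$\sum_{n\ge1}t_n\big(f(x_n)-f(z)+d_n^2\big)\le2R^2+3R\,\ell(f).\tag{3.16}$$

**Step 2: a small perturbation can create great length.** Suppose that $\min f=0$, that $\operatorname{argmin}f$ is a nondegenerate compact interval $I$, and that $\ell(f)<\infty$. We claim that, for some interior point $c$ of $I$,
$$\ell(f+\varepsilon|\cdot-c|)\to\infty\qquad\text{as }\varepsilon\downarrow0.\tag{3.17}$$

The sequence for $f$ converges to some $p$, and $p\in I$ by (3.16). Since $\sum1/t_n=\infty$, (3.16) also gives $\liminf t_n^2(f(x_n)+d_n^2)=0$. By monotonicity, $\mathcal E_n(p)\to0$.

Let $c$ be the midpoint between $p$ and an endpoint of $I$ different from $p$. The iteration commutes with affine changes of variable, provided that $f$ is multiplied by the square of the scale factor. So we may assume that $c=0$, $p=1$ and $[-1,1]\subset I$. Then $\mathcal E_n(1)\to0$ and $\mathcal E_n(0)\to1$. Fix $n_0$ with
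$$\mathcal E_{n_0}(1)<0.01,\qquad\mathcal E_{n_0}(0)<1.01.$$
By Lemma 2.2, these inequalities persist for $f_\varepsilon=f+\varepsilon|\cdot|$ when $\varepsilon$ is small.

In the rest of this step all quantities refer to $f_\varepsilon$, we put $R=|x_0|$, and implied constants do not depend on $\varepsilon$. By (3.15),
$$(u_n-1)^2\le0.01+2\varepsilon t_n^2,\qquad2\varepsilon t_n^2|x_n|\le1.01,\qquad n\ge n_0.\tag{3.18}$$
Let $m$ be the first index with $2\varepsilon t_m^2\ge3/2$. As $\varepsilon\to0$, we have $m\to\infty$, $\varepsilon t_m^2\to3/4$ and $\sum_{n\le m}t_n^3\sim t_m^4/2$. By convexity and (3.18),
$$(x_m-1)^2\le t_m^{-2}\sum_{n=1}^mt_n(u_n-1)^2\le0.76+o(1).$$
So for small $\varepsilon$ we have $x_m\ge0.1$, and hence $\mathcal E_m(0)\ge0.15$.

Let $n\ge m$. By (3.18), $|x_n|<1$. Since $f_\varepsilon=\varepsilon|\cdot|$ on $[-1,1]$, we have $|\xi_n|\le\varepsilon$ and $B_n(0)=0$. Also $|d_n|\le2R/t_n\le4R\varepsilon t_n$ and $1-\theta_n\le2/t_n$, so
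$$|d_{n+1}-d_n|=|(1-\theta_n)d_n+\xi_{n+1}|=O(\varepsilon).$$
Put $N=\lfloor\varepsilon^{-3/5}\rfloor$, so that $N/m\to\infty$. Since $B_{n+1}(x_n)+B_n(x_{n+1})=(\xi_{n+1}-\xi_n)d_{n+1}$, summation by parts gives
$$\sum_{n=m}^{N-1}B_{n+1}(x_n)\le\xi_Nd_N-\xi_md_m-\sum_{n=m}^{N-1}\xi_n(d_{n+1}-d_n)=O(N\varepsilon^2).$$
By (3.15), $\mathcal E_m(0)-\mathcal E_N(0)=O(N^3\varepsilon^2)\to0$. Thus $\mathcal E_n(0)\ge0.1$ for $m\le n\le N$ when $\varepsilon$ is small.

On the other hand, for $n\ge m$ we have $u_n^2\le2x_n^2+2t_n^2d_n^2$ and $x_n^2\le|x_n|\le2t_n^2f_\varepsilon(x_n)$. Hence $\mathcal E_n(0)\le6t_n^2(f_\varepsilon(x_n)+d_n^2)$. Now (3.16) gives
$$2R^2+3R\,\ell(f_\varepsilon)\ge\frac1{60}\sum_{n=m}^N\frac1{t_n}\ge\frac1{60}\log\frac Nm\to\infty.$$
This proves (3.17).

**Step 3: construction of $f$.** By Lemma 2.2, a strict lower bound on $\ell$ persists under a change of the convex function that has a small enough Lipschitz constant or supremum norm. Indeed, such a bound is witnessed by finitely many iterates.

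Start with $I_1=[-1,1]$ and $f_1=\operatorname{dist}(\cdot,I_1)$. Suppose that $f_k\ge0$ has been constructed and vanishes exactly on a nondegenerate compact interval $I_k$. If $\ell(f_k)=\infty$, we are done. Otherwise, (3.17) provides $c\in\operatorname{int}I_k$ and
$$0<\varepsilon_k\le2^{-k}\min\{1,\rho_1,\dots,\rho_{k-1}\}\tag{3.19}$$
with $\ell(f_k+\varepsilon_k|\cdot-c|)>k$, where the $\rho_i$ come from the earlier stages. If $I_{k+1}\subset I_k$ is a short enough nondegenerate closed interval centered at $c$, then
$$f_{k+1}=f_k+\varepsilon_k\operatorname{dist}(\cdot,I_{k+1})$$
also satisfies $\ell(f_{k+1})>k$. Choose $\rho_k>0$ so that this bound survives the addition of any convex $\rho_k$-Lipschitz function.

If the process never stops, then $f=\lim f_k$ is convex, Lipschitz and nonnegative, and it vanishes on $\bigcap_kI_k\ne\emptyset$. By (3.19), $f-f_{k+1}$ is $\rho_k$-Lipschitz. Hence $\ell(f)>k$ for every $k$. ∎

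The last theorem explains why our positive results use finite dimension and no fixed anchor. Let $\mathcal L(H)$ be the set of convex Lipschitz functions $f:H\to[0,\infty)$ that vanish somewhere. A *continuous method* assigns to each $f\in\mathcal L(H)$ a sequence $\{x_n(f)\}$ such that, for each $n$, $x_n(f_k)\to x_n(f)$ whenever $J^{f_k}\to J^f$ uniformly. Any recurrence with prescribed coefficients and starting points, built from $J^f$ and fixed continuous mappings, is such a method.

Part (i) below adapts the idea behind Tikhonov paths of infinite length [25]; see also [8]. Part (ii) adapts the standard lower bound construction for chasing nested convex bodies; see [12].

**Theorem 3.5.** *(i) Let $u\in\mathbb R^2$. No continuous method produces, for every $f\in\mathcal L(\mathbb R^2)$, a sequence of finite length that converges to $P_{\operatorname{argmin}f}\,u$.*

*(ii) If $\dim H=\infty$, no continuous method produces, for every $f\in\mathcal L(H)$, a sequence of finite length that converges to a minimizer of $f$.*

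*Proof.* Suppose that such a method exists. We use decreasing closed convex sets $C_k$ with a common point, specified below, and the functions
$$f_k=\sum_{i\le k}\varepsilon_i\operatorname{dist}(\cdot,C_i),\qquad\operatorname{argmin}f_k=C_k.$$
Once $f_k$ is defined, let $p_k=\lim_nx_n(f_k)$. Choose $n_k>n_{k-1}$ with $\|x_{n_k}(f_k)-p_k\|<2^{-k}$. By Lemma 2.2, there is $\rho_k>0$ such that this inequality holds for every $f\in\mathcal L(H)$ for which $f-f_k$ is $\rho_k$-Lipschitz. Choose the $\varepsilon_k$ subject to (3.19).

Then $f=\lim f_k\in\mathcal L(H)$, and $\|x_{n_k}(f)-p_k\|<2^{-k}$ for all $k$. We reach a contradiction if we arrange that $\sum_k\|p_{k+1}-p_k\|=\infty$.

(i) We may take $u=0$. Let $\phi_k=(-1)^k/(2k)$, $R_1=1$ and $R_{k+1}=R_k/\cos(1/k)$, so that $\{R_k\}$ is increasing and bounded. Put
$$z_k=R_k(\cos\phi_k,\sin\phi_k),\qquad C_k=\{x:\langle x-z_i,z_i\rangle\ge0\text{ for all }i\le k\}.$$
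For $l>i$ we have $R_l\cos(\phi_l-\phi_i)\ge R_{i+1}\cos(1/i)=R_i$. Thus $z_l\in C_k$ for $l\ge k$, and $\lim z_l$ lies in every $C_k$. It also follows that $p_k=P_{C_k}0=z_k$. The angles alternate in sign, so $\|p_{k+1}-p_k\|\ge\sin(1/(2k))$.

(ii) Let $\{e_k\}$ be orthonormal, and put
$$C_k=\{x:\langle x,e_i\rangle=c_i\text{ for all }i\le k\}.$$
Take $c_1=1$. Once $p_k$ is known, choose $c_{k+1}=\pm1/(k+1)$ with $|c_{k+1}-\langle p_k,e_{k+1}\rangle|\ge1/(k+1)$. Then $\sum_ic_ie_i$ lies in every $C_k$, and $\|p_{k+1}-p_k\|\ge1/(k+1)$. ∎

For the Chambolle–Dossal parameters, Theorem 3.2 takes the following form.

**Corollary 3.6.** *In the setting of Theorem 1.1, let $H=\mathbb R^d$. Then*
$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|+\sum_{n=1}^\infty\sqrt{s\big(\Psi(x_n)-\min\Psi\big)}\le M(d,a)\operatorname{dist}(x_0,\operatorname{argmin}\Psi).$$
*In particular, $\liminf_n(n\log n)^2(\Psi(x_n)-\min\Psi)=0$.*

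*Proof.* Condition (1.6) holds with $\kappa=2/a$. Moreover $t_1=1$, $t_n\ge n/a$ and $\tau_n\le n$. The last assertion follows because $\sum1/(n\log n)$ diverges. ∎

The lower limit cannot be replaced by a limit, by [27]. For gradient flows, Siegel and Wojtowytsch [23] observed a similar gain in finite dimensions.

**Remark 3.7.** If $\beta=1$ and $\alpha>2$, the anchor $u_n$ in (3.13) is constant, and (1.7) is Halpern's iteration. Its anchor is a prescribed point $u$ if $x_1=((\alpha-1)u+Tx_0)/\alpha$, and it then converges to $P_{F(T)}u$ [26]. By Theorem 3.5(i) with $T=J^f$, Theorem 3.3 fails at $\beta=1$.

Theorem 3.5(i) also applies to (1.3) when only the minimization problem is present. If the parameters are fixed in advance and $\liminf\theta_n>0$, then on some planar problem either (1.4) or convergence to the nearest solution fails.

## 4. THE APPLICATIONS AND AN EXAMPLE

### 4.1. The split feasibility problem

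**Theorem 4.1.** *Let $H_1=\mathbb R^d$, and suppose that the solution set $\Pi$ of (1.1) is nonempty. Let $a>2$, $s>0$ and $s\|D\|^2\le1$. Starting from $w_0=x_0$, define*
$$x_{n+1}=P_C\big(w_n-sD^*(I-P_Q)Dw_n\big),\qquad w_n=x_n+\frac{n-1}{n+a}(x_n-x_{n-1})\quad(n\ge1).$$
*Then $\{x_n\}$ converges to a point of $\Pi$, and*
$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|+\sqrt s\sum_{n=1}^\infty\operatorname{dist}(Dx_n,Q)\le M(d,a)\operatorname{dist}(x_0,\Pi).$$

*Proof.* Apply Corollary 3.6 to the indicator function $f$ of $C$ and to $h(x)=\frac12\operatorname{dist}(Dx,Q)^2$. ∎

### 4.2. The split general system

Let $A,B:C\to H_1$ and $\bar A,\bar B:Q\to H_2$ be inverse strongly monotone. Assume that each of $\lambda,\mu,\bar\lambda,\bar\mu$ is positive and less than twice the constant of the corresponding mapping. Put
$$U=P_C(I-\mu B),\quad G_C=P_C(I-\lambda A)U,\quad\bar U=P_Q(I-\bar\mu\bar B),\quad G_Q=P_Q(I-\bar\lambda\bar A)\bar U.$$
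Let $f$ be proper, convex and lower semicontinuous on $H_1$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive, which is stronger than the quasi-nonexpansiveness assumed in [1].

Let $\Gamma$ be the set of $x\in\operatorname{argmin}f\cap\bigcap_iF(T_i)$ for which some pair $(x,y)$ solves the split general system. For $\eta>0$ with $\eta\|D\|^2<1$, define
$$V=I-\eta D^*(I-G_QP_Q)D,\qquad T=\frac1{N+3}\Big(G_CP_C+V+J^f+\sum_{i=1}^NT_iP_C\Big).$$

**Theorem 4.2.** *Under these assumptions, let $H_1=\mathbb R^d$, $\Gamma\ne\emptyset$ and $1<\beta<\alpha-1$. Then the sequence (1.7) with $x_1=x_0$ converges to a point of $\Gamma$, and*
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|+\sum_{n=1}^\infty\|x_n-Tx_n\|\le M(d,\alpha,\beta)\operatorname{dist}(x_0,\Gamma).$$

*Proof.* By Theorem 3.3, it suffices to show that $T$ is nonexpansive and that $F(T)=\Gamma$.

The mappings $G_C$ and $G_Q$ are nonexpansive. Hence $W=I-G_QP_Q$ is $\frac12$-inverse strongly monotone, and
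$$\|Vx-Vx'\|^2\le\|x-x'\|^2-\eta(1-\eta\|D\|^2)\|WDx-WDx'\|^2.\tag{4.1}$$
So $T$ is an average of nonexpansive mappings.

A pair $(x,y)$ solves (1.2) if and only if $x=G_Cx$ and $y=Ux$, and similarly on $Q$. Thus every point of $\Gamma$ is fixed by each mapping in the average. Since $\Gamma\neq\emptyset$, $F(T)$ is the intersection of their fixed point sets.

Let $x\in F(T)$ and $x^*\in\Gamma$. Then $x$ minimizes $f$ and is fixed by $G_C$ and by every $T_i$. By (4.1) with $x'=x^*$, we have $Dx\in F(G_Q)$. It remains to prove that $DUx=\bar UDx$.

The mapping $U$ is averaged, and
$$\|x-x^*\|=\|G_Cx-G_Cx^*\|\le\|Ux-Ux^*\|.$$
This forces $Ux-x=Ux^*-x^*$. In the same way, $\bar UDx-Dx=\bar UDx^*-Dx^*$. Since $DUx^*=\bar UDx^*$, we conclude that $DUx=\bar UDx$. ∎

### 4.3. An example without inertia

For contrast with Theorem 3.3, we record that the Mann iteration can have infinite length in the plane.

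**Example 4.3.** There is a nonexpansive mapping $S$ on $\mathbb R^2=\mathbb C$, with $S0=0$, such that $x_0=1$, $x_{n+1}=\frac34x_n+\frac14Sx_n$ has infinite length.

We construct $L_k$-Lipschitz mappings $S_k$, with $L_k<1$ and $S_k0=0$, whose first $N_k$ Mann steps have length at least $k$. Start with $S_0=0$ and $L_0=N_0=0$. For any such mapping the orbit tends to $0$ and satisfies $|x_{n+1}|\ge|x_n|/2$.

Given $S_k$, let $X=\{x_0,\dots,x_{N_k}\}$ and $L'=(1+L_k)/2$. Choose $\rho>0$ with
$$L_k|x|+\rho\le L'(|x|-\rho),\qquad\forall x\in X.$$
Let $\omega=(1-\phi^2)e^{i\phi}$, where $\phi>0$ is so small that $|\omega|\ge L'$. The mapping equal to $S_k$ on $X$ and to $y\mapsto\omega y$ on the disc $|y|\le\rho$ is $|\omega|$-Lipschitz. Extend it by Kirszbraun's theorem to obtain $S_{k+1}$.

The new orbit begins with $X$ and enters the disc at a point of modulus at least $\rho/2$. From then on, each step multiplies it by $\zeta=(3+\omega)/4$. Its length is therefore at least
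$$\frac\rho2\cdot\frac{|1-\zeta|}{1-|\zeta|}.$$
This exceeds $k+1$ for small $\phi$, because $|1-\zeta|\sim\phi/4$ and $1-|\zeta|=O(\phi^2)$. Choose $N_{k+1}>N_k$ accordingly.

The values retained on the increasing sets $X$, together with $S0=0$, define a nonexpansive mapping. A last application of Kirszbraun's theorem gives $S$. By Theorem 3.3, the iteration (1.7) with $1<\beta<\alpha-1$ has finite length for this same mapping.

## 5. CONCLUSION

In Euclidean spaces, the summability condition (1.4) need not be assumed for two standard accelerated methods. It holds for the subcritical inertial forward-backward method on every solvable convex composite problem. It also holds for the fast Krasnosel'skii–Mann iteration with $1<\beta<\alpha-1$, for every nonexpansive mapping with a fixed point. These conclusions fail at $\kappa=1$, at $\beta=1$, and in infinite dimensions. Our constants grow rapidly with $d$ and have not been optimized. We have not treated the range $\beta\ge\alpha-1$ or mappings that are only quasi-nonexpansive.
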